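# The best possible spectral bounds for partitioning Ramanujan graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitioning the nodes of a $d$-regular graph, with $d\ge3$ and unit weights, into subsets of prescribed sizes so as to keep as many edges as possible inside the subsets. We determine the best bound valid for all Ramanujan graphs. It is the limit of an explicit sequence of finite programs, and level $R$ has error $O(\sqrt d/R)$ in the fraction of edges. The main step is a realization theorem with no error term in the eigenvalues. It implies that every automorphism-invariant random labelling of the $d$-regular tree, with finitely many labels, that satisfies the Ramanujan bound is a local limit of labelled, simple, nonbipartite Ramanujan graphs. Consequently, the maximum cut fraction and the independence ratio of random regular graphs can be certified in polynomial time to within any $\epsilon>0$ of their suprema over Ramanujan graphs. This is optimal if a conjecture of Kunisky and Yu holds.

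## 1. Introduction

Let $G=(V,E)$ be a simple $d$-regular graph with $d\ge3$, and let $m_1\ge\dots\ge m_k$ be positive integers with sum $|V|$. The graph partitioning problem asks for a partition of $V$ into subsets of these sizes with as many edges as possible inside the subsets. We denote the optimal value by $\mathrm{OPT}$ and the proportions by $\mu_i=m_i/|V|$.

Let $A$ be the adjacency matrix, with eigenvalues $d=\lambda_1\ge\lambda_2\ge\cdots$, and let $\lambda(G)=\max_{i>1}|\lambda_i|$. Throughout,
$$q=d-1,\qquad u=q^{-1/2},\qquad \rho=2\sqrt q .$$
The graph is *Ramanujan* if $\lambda(G)\le\rho$. This definition excludes bipartite graphs. The classical eigenvalue bound is the following.

**Proposition 1.1** (Donath and Hoffman [11]). $\mathrm{OPT}\le\frac12\sum_i m_i\lambda_i$.

Rendl and Wolkowicz [22] strengthened this bound by a projection technique. Anjos and Neto [3] evaluate $A$ on two-valued vectors attached to the partition, use the distances from these vectors to the eigenspaces, and perturb the diagonal. Bezrukov et al. [8] use vectors that depend on the distance to the cut, and obtain better bisection bounds for Ramanujan graphs of degrees 3 and 4. These successive improvements lead to the question of where they must stop.

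The same question arises for random regular graphs. Let $\gamma_d$ be the supremum of the maximum cut fraction over $d$-regular Ramanujan graphs. Let $\sigma_d$ be the infimum of the bounds on this fraction that can be certified in polynomial time for almost all $d$-regular graphs. A conjecture of Kunisky and Yu [17] implies $\sigma_d\ge\gamma_d$. Nagda, Raghavan and Thakurta [20] record $\gamma_3\ge17/18$ and prove $\sigma_3\le0.953$, $\gamma_4\ge113/124$ and $\sigma_4\le0.916$, where the lower bounds allow multigraphs. They raise the possibility of a complete characterization of $\sigma_d$.

To show that a bound is best possible, one must construct Ramanujan graphs with a prescribed partition. Random graphs and random lifts of Ramanujan graphs give $\lambda(G)\le\rho+o(1)$ [13, 10]. Interlacing families give exact bounds on one side of the spectrum, hence bipartite graphs [19]. Huang, McKenzie and Yau [15] proved that arbitrarily large nonbipartite Ramanujan graphs exist in every degree, using the uniform model. A deterministic construction has been announced in [21]. The statements of [15, 21] do not prescribe a partition, and we use neither.

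In this paper we construct exactly Ramanujan graphs that approximate any local statistics allowed by eigenvalue interlacing. This determines the best bound for the partitioning problem, and it gives $\sigma_d\le\gamma_d$ for every $d\ge3$.

Section 2 introduces the bounds and states the realization theorem. Section 3 builds a graph with the required statistics in which a small fraction of the edges is missing. Section 4, the main part, inserts these edges while keeping every nontrivial eigenvalue inside $(-\rho,\rho)$. Section 5 draws the consequences, and Section 6 concludes.

## 2. Spectral bounds

Let $o$ be a node of the infinite $d$-regular tree, with neighbours $o_1,\dots,o_d$. Given a labelling of the nodes by $[k]=\{1,\dots,k\}$, let $\theta_r(v)$ be the isomorphism class of the labelled ball of radius $r$ around $v$. For adjacent $v,w$, let $\theta_r(v,w)$ be the class of the union of their two balls, with the ordered pair $(v,w)$ marked.

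A *local law of depth* $R\ge1$ is a distribution $p$ on labellings of the ball of radius $R$ around $o$ with two properties:

- it is invariant under the automorphisms of the ball;
- $\theta_{R-1}(o,o_1)$ and $\theta_{R-1}(o_1,o)$ have the same distribution.

Write $p_i$ for the probability that $o$ has label $i$, and $p_{ij}$ for the probability that $o,o_1$ have labels $i,j$. The law is *$\lambda$-admissible* if every real function $f$ satisfies
$$d\,\big|\mathrm{Cov}\big(f(\theta_{R-1}(o)),f(\theta_{R-1}(o_1))\big)\big|\le\lambda\,\mathrm{Var}\,f(\theta_{R-1}(o)).\tag{1}$$
Define
$$\beta_R(\mu)=\max\Big\{\sum_ip_{ii}:\ p\text{ is a $\rho$-admissible law of depth }R,\ p_i=\mu_i\text{ for all }i\Big\}.$$
The feasible set is compact and semialgebraic. It contains the law of independent labels [6, Theorem 2.2].

**Theorem 2.1.** *Every partition of $G$ yields a $\lambda(G)$-admissible law of depth $R$ in which $p_i$ and $p_{ij}$ are the proportions of nodes and of directed edges with those labels. In particular, $\mathrm{OPT}\le\beta_R(\mu)|E|$ if $G$ is Ramanujan.*

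*Proof.* Pull the labels back along a uniformly random locally injective homomorphism from the ball to $G$. Its restriction to any subtree is again uniform, so we obtain a local law. The class $\theta_{R-1}(o)$ depends only on the image of $o$. Thus $f$ defines a vector in $\mathbb R^V$, and (1) is the Rayleigh inequality for its component orthogonal to $\mathbf 1$. ∎

This is quotient interlacing [14], applied after $R-1$ rounds of colour refinement. Our main result is a converse. Set $b=\lceil8\sqrt d\,\rceil$ and $\kappa=R/(R+b)$.

**Theorem 2.2.** *Let $p$ be a $\rho$-admissible law of depth $R$, let $\delta>0$, and let $g$ be an integer. There are arbitrarily large simple $d$-regular graphs $G$ of girth at least $g$, with $\lambda(G)<\rho$, carrying a labelling such that:*

1. *the proportion of nodes with label $i$ is within $\delta$ of $p_i$, and equals $p_i$ if all the $p_i$ are rational;*
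2. *the proportion of directed edges with labels $(i,j)$ is within $\delta$ of $\kappa p_{ij}+(1-\kappa)p_ip_j$.*

The proof is completed in Section 5.

## 3. On realizing a local law

### 3.1. Port models

A *port* is a half-edge. A *port model* consists of a finite set of types with a fixed-point-free involution $\tau\mapsto\bar\tau$, and a rational distribution on finitely many *templates*. A template specifies a label and the types $\tau_1,\dots,\tau_d$ of $d$ ports. We require the ports to be exchangeable and $\Pr(\tau_1=\tau)=\Pr(\tau_1=\bar\tau)>0$. Ports of type $\tau$ will be joined to ports of type $\bar\tau$, as in the coloured configuration model [9].

Define
$$(Mf)(\tau)=q\,\mathbb E[f(\tau_2)\mid\tau_1=\bar\tau].$$
The model is *subcritical* if the eigenvalue $q$ of $M$ is algebraically simple and all other eigenvalues have modulus at most $\sqrt q$.

Given $p$, put $\kappa_r=(R-r)/(R-r+b)$ for $0\le r\le R$. To form a template, draw a labelled ball from $p$. Independently for each port, draw a uniform sign and a radius $r_i\in\{-1,\dots,R-1\}$ with $\Pr(r_i\ge r)=\kappa_r$. The type of port $i$ consists of its sign, its radius and $\theta_{r_i}(o,o_i)$, where $\theta_{-1}$ carries no information. The involution reverses the sign and the marked pair.

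The random radius smooths the truncation of the labelling. The idea is that of a quasicentral approximate unit [5].

**Proposition 3.1.** *If $p$ is $\rho$-admissible, this construction gives a subcritical port model after an arbitrarily small change of $p$ and of the $\kappa_r$. If all the $p_i$ are rational, they can be kept fixed.*

*Proof.* In $L^2(p)$, let $\mathcal V_r$ be the space of mean-zero functions of $\theta_r(o)$. For $r<R$, let $\mathcal E_r$ be the space of mean-zero functions of $\theta_r(o,o_1)$. Let $\mathcal E_R$ consist of all mean-zero functions, and put $\mathcal V_{-1}=\mathcal E_{-1}=0$ and $\mathcal D_r=\mathcal E_r\ominus\mathcal E_{r-1}$.

Let $P$ denote averaging over the automorphisms of the ball. Then $\mathcal V_r\subset\mathcal E_r$ and $P\mathcal E_r\subset\mathcal V_{r+1}$. Reversal of $(o,o_1)$ gives an orthogonal involution $J$ of each $\mathcal D_r$ with $r<R$. Set $J=I$ on $\mathcal D_R$, and let $T$ act as $\kappa_rJ$ on $\mathcal D_r$.

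The operator $M$ first averages $f$ over the radius and the sign. It then applies $dP-I$, conditions on $\theta_r(o,o_1)$, and reverses. Moving the first operation to the end preserves the nonzero eigenvalues. They are therefore $q$, coming from the constants, and those of $T(dP-I)$ on $\mathcal E_R$.

Suppose that $T(dP-I)f=zf$ with $f\ne0$ and $|z|>\sqrt q$. Then $h=Pf\ne0$ and
$$h=dPT(z+T)^{-1}h.\tag{2}$$

We first show that $z$ is real, as in [16]. Let $c\in[-1,1]$ follow the normalized spectral measure of $T$ at $h$, and put $Y=z/(z+c)$. By (2), $\mathbb EY=q/d$. Since $|1-Y|\le|Y|/|z|$, we have $(1-|z|^{-2})\mathbb E|Y|^2\le(d-2)/d$, so $\mathbb E|Y|^2<q/d$. Thus
$$z\,\mathbb E\big[c/|z+c|^2\big]=\mathbb EY-\mathbb E|Y|^2>0,$$
and $z$ is real. Take $h$ real. Changing the signs of $z$ and $J$ if necessary, assume $z>0$.

Write $h=\sum_rh_r$ with $h_r\in\mathcal V_r\ominus\mathcal V_{r-1}$. The inclusions above give $h_r=\alpha_r+\alpha'_{r-1}$, where $\alpha_r,\alpha_r'\in\mathcal D_r$ and $\alpha'_{-1}=\alpha'_R=0$. Also $\langle\alpha_r,\alpha'_r\rangle=\langle h_r,h_{r+1}\rangle=0$. Put $y_r=\alpha_r+\alpha_r'$, $w_r=\kappa_r/z$, $\phi_r=w_r/(1-w_r^2)$ and $\phi_{R+1}=0$. Pairing (2) with $h$ gives
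$$\sum_r\frac{1+qw_r^2}{1-w_r^2}\|y_r\|^2=d\sum_r\phi_r\langle y_r,Jy_r\rangle .$$

Apply (1) to $\tilde h=\sum_r\sqrt{\phi_r}\,h_r\in\mathcal V_{R-1}$. Its component in $\mathcal D_r$ is $\sqrt{\phi_r}\alpha_r+\sqrt{\phi_{r+1}}\alpha'_r$. This has norm at most $\sqrt{\phi_r}\|y_r\|$, and lies within $(\sqrt{\phi_r}-\sqrt{\phi_{r+1}})\|y_r\|$ of $\sqrt{\phi_r}y_r$. Hence
$$\sum_r\Big[\frac{(1-\sqrt q\,w_r)^2}{1-w_r^2}-2d(\phi_r-\phi_{r+1})\Big]\|y_r\|^2\le0 .$$
The bracket equals 1 for $r=R$. For $r<R$ it is positive, because $\sqrt q\,w_r\le\kappa_r$ and
$$2d(1-w_r^2)(\phi_r-\phi_{r+1})\le\frac{2d^2(\kappa_r-\kappa_{r+1})}{(d-2)\sqrt q}\le\frac{7.4\sqrt d}{b-1}(1-\kappa_r)^2<(1-\kappa_r)^2 .$$
This contradicts $h\neq0$.

Finally, multiply all the $\kappa_r$ by a rational number slightly below 1. This scales $T$ and makes the eigenvalue inequality strict. Local laws form a rational polytope, so we may then replace $p$ by a nearby rational law with the same support, keeping rational marginals fixed. ∎

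### 3.2. A graph with open ports

Fix a subcritical model and a large integer $L$. A *cell* is a complete $q$-ary tree of depth $L$. Its root has one *open port*, and each leaf has $q$ *leaf ports*. Trees joined at their leaves are also used in [1].

Decorate a cell by drawing the template of its root, and then drawing the template of each child conditionally on the type required by its parent. Every node then has the template distribution of the model. Fix a finite multiset of decorated cells realizing this distribution, and take $N$ copies of it, with $N$ even. For each pair $\{\tau,\bar\tau\}$, join the leaf ports of these two types by an independent uniform bijection.

Call the resulting multigraph $G_N$. From now on $n$ denotes its number of cells, a fixed multiple of $N$. Constants in this subsection may depend on the model and on $L$.

If there are $c_\tau N$ leaf ports of type $\tau$, then a prescribed compatible set of leaf edges, with $e_\tau$ edges for the pair $\{\tau,\bar\tau\}$, occurs with probability
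$$\prod_{\{\tau,\bar\tau\}}1/(c_\tau N)_{e_\tau},\tag{3}$$
where $(x)_e$ is a falling factorial. A configuration of $v$ cells and $e$ leaf edges therefore has $O(N^{v-e})$ expected copies. Distinct cycles of cells that meet have $e>v$ in their union. By factorial moments, the number of cycles of cells of bounded length has a Poisson limit. In particular, $G_N$ has girth at least $g$ with probability bounded away from zero.

We use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [4]. A *statistic of degree $D$* is a linear combination, with coefficients independent of $N$, of counts of homomorphisms into $G_N$. The source graphs have at most $D$ edges and at most two components, and the depths of their nodes may be prescribed.

**Lemma 3.2.** *Let $f$ have degree $D$ and satisfy $|f|\le n^2$ for all $N$ and all outcomes. For $N\ge CD^2$ we have $\mathbb Ef=n^2\Psi(1/N)$, where $|\Psi^{(i)}|\le CD^{4i}$ on $[0,1/(CD^2)]$ for $i\le2$.*

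*Proof.* By (3), $\Psi$ is a rational function with denominator $\prod_{\{\tau,\bar\tau\}}\prod_{i<D}(1-ix/c_\tau)$. Since $v\le e+2$, its numerator $\Phi$ is a polynomial of degree at most $D'=CD$.

Put $N_0=2D'^2$. We have $|\Phi(1/N)|\le1$ for all integers $N\ge N_0$, and each point of $[0,1/N_0]$ is within $1/(2N_0^2)$ of such a $1/N$. Markov's polynomial inequality gives $\|\Phi'\|\le N_0^2\|\Phi\|$ on this interval. Hence $\|\Phi\|\le2$ and $\|\Phi^{(i)}\|\le2N_0^{2i}$. The reciprocal of the denominator has $i$-th derivative $O(D^{2i})$ there. ∎

Let $S$ denote restriction of a vector to the roots. For $s=\pm1$, consider the diagonal perturbation
$$H_s=sA(G_N)+uS^TS .$$
The space $\mathcal R$ of vectors depending only on the depth is invariant under $H_s$.

**Lemma 3.3.** *There is $\rho'<\rho$ such that, with probability tending to one, both operators $H_s$ have norm at most $\rho'$ on $\mathcal R^\perp$.*

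*Proof.* Conjugating by $(-1)^{\text{depth}}$, we may assume that the sign $s$ appears only on the leaf edges. Let $h$ be a polynomial of degree $D$, with supremum norm $\|h\|$ on $[-d,d]$. Lemma 3.2 gives
$$\mathbb E\operatorname{tr}_{\mathcal R^\perp}h(H_s)=n\nu_0(h)+\nu_1(h)+O(D^8\|h\|/N),\qquad|\nu_i(h)|\le CD^4\|h\|.\tag{4}$$
By [4, Section 4], a linear functional $\nu$ with such a bound extends to a compactly supported distribution. Its support lies in $[-r,r]$ for $r=\limsup_j|\nu(x^j)|^{1/j}$. We show that $r<\rho$ for both $\nu_0$ and $\nu_1$.

The universal cover $\mathbb T$ of $G_N$ is a deterministic tree of cells. For a directed edge $e$ of $\mathbb T$, take the resolvent of $H_+$ on the branch entered by $e$, and let $\zeta_e(\lambda)$ be its diagonal entry at the head of $e$. This is a series in $1/\lambda$ with nonnegative coefficients, and
$$1/\zeta_e=\lambda-u\,\mathbf 1[\text{the head of $e$ is a root}]-\sum_{e\to f}\zeta_f ,$$
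where $f$ runs over the nonbacktracking continuations of $e$.

All leaf edges have the same series $\zeta$. Solving the recursion inside a cell gives an equation $\zeta=\varphi(\lambda,\zeta)$. For distinct leaf ports $x,y$ of a cell, let $|xy|$ be the number of nodes on the path between them. At $\lambda=\rho$ the constant $u$ solves the recursion, and
$$\partial_\zeta\varphi(\rho,u)=\sum_{y\ne x}q^{-|xy|}=\sum_{i=0}^L(q-1)q^{-i-1}=1-q^{-L-1}<1.\tag{5}$$
Thus $\varphi(r,\zeta_1)<\zeta_1$ for some $r<\rho$ and $\zeta_1>u$, arbitrarily close to $\rho$ and $u$. Monotone iteration from zero shows that all the series converge for $|\lambda|\ge r$. Convexity of $\varphi$ and (5) show that $\zeta_e(\rho)=u$.

Let $Q_{xy}$ be the product of the $\zeta_e$ over the $|xy|$ edges entering the nodes of that path, and put $Q_{xx}=0$. Let $\Omega$ be the matrix $\lambda-H_+$ of one cell, with $q\zeta$ subtracted from the diagonal at each leaf. The entry of $\Omega^{-1}$ between the leaves carrying $x$ and $y$ is $(Q_{xy}+\zeta\delta_{xy})/(1-\zeta^2)$. If $J_0$ is the matching of leaf ports, the determinant lemma gives a weighted Ihara–Bass formula (compare [2]):
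$$\det(\lambda-H_s)=\big[(1-\zeta^2)^{-q^{L+1}/2}\det\Omega\big]^n\det(I-sJ_0Q).$$
In the same way,
$$\det{}_{\mathcal R}(\lambda-H_s)=\det{}_{\mathcal R}\Omega\cdot\frac{1-s\sum_yQ_{xy}}{1+s\zeta}.$$
By domination of the series, the logarithms of $1\pm\zeta$, $\det(\Omega/\lambda)$ and $\det_{\mathcal R}(\Omega/\lambda)$ are analytic for $|\lambda|>r$, provided $r$ is close enough to $\rho$.

Expand $\log\det(I-sJ_0Q)$ in closed nonbacktracking walks. By (3), only repeated traversals of a single cycle of cells contribute in the limit. Types propagate from $x$ to $y$ according to $(M/q)^{|xy|}$. Hence, coefficientwise in $1/\lambda$,
$$\mathbb E\log\det(I-sJ_0Q)\to\sum_{i\ge1}\frac1i\sum_{z}\log\big(1-s^i\chi_i(z)\big),\qquad\chi_i(z)=\sum_{y\ne x}Q_{xy}^{\,i}\,(z/q)^{|xy|},$$
where $z$ runs over the eigenvalues of $M$ with multiplicity.

The term with $i=1$ and $z=q$ cancels against the determinant on $\mathcal R$. At $\lambda=\rho$ we have $Q_{xy}=u^{|xy|}$. For every other term, subcriticality and (5) bound the sum of the absolute values in $\chi_i(z)$ by $1-q^{-L-1}$, and these sums decay geometrically in $i$. The remaining series is therefore analytic for $|\lambda|>r$, for some $r<\rho$. Since $\log\det(I-H/\lambda)=-\sum_j\operatorname{tr}H^j/(j\lambda^j)$, both supports lie in $[-r,r]$.

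Choose $\rho'\in(r,\rho)$ and a smooth $\phi\ge0$ that vanishes near $[-r,r]$ and equals 1 outside $[-\rho',\rho']$. Apply (4) to its Chebyshev expansion truncated at degree $N^{1/20}$. The coefficients decay faster than any power, so $\mathbb E\operatorname{tr}_{\mathcal R^\perp}\phi(H_s)\to0$. ∎

Let $W$ be the space of zero-sum vectors on the open ports, and $\Pi$ the projection onto it. We write operators on $W$ as matrices with zero row and column sums, and scalars as multiples of $\Pi$. On the event of Lemma 3.3, define $X_s\succ u$, $K_s$ and $Z_s$ on $W$ by
$$(X_s-u)^{-1}=S(\rho-H_s)^{-1}S^T,\qquad K_s=(1-u^2)(X_s-u)^{-1}-u,\qquad Z_s=K_s^2-\Pi .$$

**Lemma 3.4.** *If a perfect matching $J$ of the open ports satisfies $X_s\succ sJ$ for both signs, then the graph $G$ obtained by adding $J$ has $\lambda(G)<\rho$.*

*Proof.* On $\mathcal R^\perp$, the operator $\rho-sA(G)=\rho-H_s-S^T(sJ-u)S$ is positive definite exactly when $X_s\succ sJ$.

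On $\mathcal R$ we have $(Af)_j=f_{j-1}+qf_{j+1}$, with $f_{-1}=f_0$ and $f_{L+1}=f_L$. The differences $f_j-f_{j-1}$ obey the same recursion with zero boundary values. So the nontrivial eigenvalues there are $\rho\cos(\pi i/(L+1))$ for $1\le i\le L$. ∎

**Proposition 3.5.** *Fix $\epsilon_0>0$ and $g$, and let $L$ be large enough. There is $C_0$ such that, with probability bounded away from zero as $N\to\infty$, the graph $G_N$ has girth at least $g$ and both pairs $(K,Z)=(K_s,Z_s)$ satisfy the following.*

**(a)** *$\|K\|\le C_0$. Moreover $K=K^\circ+K^{\rm err}+\beta\mathbf 1\mathbf 1^T/n$, where $\|K^{\rm err}\|\le\epsilon_0$ and $|\beta|\le C_0$. The matrix $K^\circ$ is symmetric and has at most $C_0$ nonzero entries in each row, each of modulus at most $\epsilon_0$.*

**(b)** *$|\operatorname{tr}K|$, $|\operatorname{tr}Z|$ and $\sum_xK_{xx}^2$ are at most $n^{0.01}$.*

**(c)** *There is a graph $\mathcal F$ on the open ports, the same for both signs and of maximum degree at most $n^{3/4}$, such that $s\sum_{(x,y)\in\mathcal F}Z_{xy}\ge n^{1.374}$. The sum is over ordered pairs.*

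*Proof.* Let $\psi$ be smooth and equal to $1/(\rho-x)$ on $[-\rho',\rho']$, and put $\hat K=(1-u^2)S\psi(H_s)S^T-uI$. Then $\hat K-K$ is a bounded multiple of $\mathbf 1\mathbf 1^T/n$.

On $\mathbb T$, whose spectrum is the support of $\nu_0$, the corresponding matrix has zero diagonal. Its entry between roots at distance $\ell$ is $s^\ell u^{\ell+1}$. The square of this entry is the probability that a nonbacktracking random walk entering through the first open port exits through the second. Its rows therefore have unit norm.

For (a), approximate $\psi$ within $\epsilon_0/2$ by a fixed polynomial, and let $K^\circ$ be the resulting matrix. Require the girth to exceed twice the degree of this polynomial plus one, and take $u^{2L+2}\le\epsilon_0/2$.

Next, let $f$ be a statistic of degree $D$ with connected source graphs and $|f|\le n$. Let $\nu$ be its value per cell on $\mathbb T$. For fixed $f$, the difference $f-n\nu$ is bounded by a constant times the number of short cycles, so its second moment stays bounded. When Lemma 3.2 is applied to its square, we therefore have $\Psi(0)=\Psi'(0)=0$. This yields
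$$\mathbb E(f-n\nu)^2\le CD^8.\tag{6}$$
A polynomial of degree $n^{0.001}$ approximates $\psi$ within $n^{-10}$. Applying (6) and Chebyshev's inequality proves (b).

For (c), the random walk on $\mathbb T$ survives $i$ steps with probability at least $(1-q^{-L-1})^i$. It can then exit within $O(L)$ steps with either parity, by crossing one or two leaf edges. So there is an odd $\ell$ with $cn^{3/4}\le q^\ell\le n^{3/4}$ such that the number $a_\ell$ of roots at distance $\ell$ from a given root satisfies $q^\ell n^{-0.0005}\le a_\ell\le q^\ell$.

Let $\Xi$ count nonbacktracking walks of length $\ell$ between roots of $G_N$. Its row sums equal $a_\ell$. On $\mathbb T$, all terms of $s(\hat K^2)_{xy}$ are nonnegative when $x,y$ are at odd distance $\ell$, and a root near $y$ contributes at least $cu^\ell$. By (6), with probability tending to one,
$$s\operatorname{tr}(\Xi\hat K^2)\ge cn^{1.3745},\qquad\sum_{x,y}\Xi_{xy}(\Xi_{xy}-1)=\operatorname{tr}\Xi^2-na_\ell\le n^{1.51}.$$
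Let $\mathcal F$ be the off-diagonal support of $\Xi$. Then $\|\Xi-\mathcal F\|_F=O(n^{0.755})$, while $\|\hat K^2\|_F=O(\sqrt n)$. Off the diagonal, $Z$ and $\hat K^2$ differ by $O(1/n)$. This proves (c). ∎

## 4. Diagonal perturbations and matchings

We now look for the matching of Lemma 3.4. We add its edges one at a time and follow the trace of a resolvent, in the spirit of the barrier method [7, 19] and of the differential equation method [23].

### 4.1. Adding edges

Suppose that $m$ ports are open. Fix a sign $s$, a symmetric operator $X$ on $W$, and $t\in(0,1)$ with $X\succ t$. Set
$$K=(1-t^2)(X-t)^{-1}-t,\qquad Z=K^2-\Pi .$$
The parameter $t$ is the diagonal perturbation at the open ports, and the goal $X\succ sJ$ does not depend on it. With $\partial=(1-t^2)\frac{d}{dt}$ we have $\partial K=Z$ and $\partial Z=2KZ$. Also $K\succ-1$. If $\|K\|<1$, then $X\succ1$ and every matching works.

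Consider a partial matching. Let $W'\subset W$ consist of the vectors vanishing on its ports, with projection $\Pi'$, and put $U=W\ominus W'$. Every perfect matching extending it acts as $J_U\oplus J'$. A subscript $U$ denotes compression to $U$.

**Lemma 4.1.** *Suppose $\|K_U\|<1$, and let $X'$ be the Schur complement of $X-sJ_U$ onto $W'$. Then $X'\succ t$, and $X'\succ sJ'$ implies $X\succ sJ$. The matrix associated with $X'$ is*
$$K'=\Pi'\tilde K\Pi',\qquad\tilde K=K+K(sJ_U-K_U)^{-1}K.\tag{7}$$

*Proof.* The inverse of the compression of $(X-t)^{-1}$ to $U$ is
$$(1-t^2)(K_U+t)^{-1}\succ1-t\succeq sJ_U-t .$$
Hence $X-sJ_U-t\Pi'\succ0$, which gives the first two claims. Formula (7) is the Woodbury identity, using $(sJ_U-t)^{-1}=(sJ_U+t)/(1-t^2)$. ∎

Schur complements compose, so edges may be added together or one at a time. For a single edge $e=\{a,b\}$, let $Y_e$ be the corresponding $2\times2$ principal submatrix of a matrix $Y$, and define
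$$B=\Big(s\begin{pmatrix}0&1\\1&0\end{pmatrix}-\frac sm\begin{pmatrix}1&1\\1&1\end{pmatrix}-K_e\Big)^{-1},\qquad\langle Y\rangle=\operatorname{tr}(BY_e).$$
Put $F_0=\operatorname{tr}K$, $F_1=\operatorname{tr}Z$ and $F_2=\operatorname{tr}KZ$, and let $\Delta$ denote the change caused by the edge. Take traces in (7), using $J_U^2=I$ and $\operatorname{tr}J_U=0$, and then apply $\partial$ twice. We obtain the exact identities
$$\begin{aligned}\Delta F_0&=\langle Z\rangle,\\ \Delta F_1&=\operatorname{tr}(BZ_e)^2+2\langle KZ\rangle,\\ \Delta F_2&=\operatorname{tr}(BZ_e)^3+3\operatorname{tr}\big(BZ_eB(KZ)_e\big)+\langle(3K^2-\Pi)Z\rangle .\end{aligned}\tag{8}$$

Write $k_x=K_{xx}$, $\Lambda=\sum_xk_x^2$, $r_x=(K^2)_{xx}$ and $\omega=|K_{ab}|+|k_ak_b|+1/m$. Suppose that all entries of $K$ have modulus at most $1/10$ and that $m$ is large. Then
$$B_{ab}=s+O(\omega),\qquad B_{aa}=k_b+O(|k_b|\omega+1/m),\tag{9}$$
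and symmetrically for $B_{bb}$.

For $x\notin e$, the vector $\Pi'e_x$ equals $e_x+(e_a+e_b)/(m-2)$ modulo constants. Put $v_x=(K_{xa},K_{xb})^T$ and $z_x=(Z_{xa},Z_{xb})^T$, and let $\bar r\ge\max(1,\max_xr_x)$. Formula (7) and its derivative give
$$\Delta K_{xy}=v_x^TBv_y+O\big((|v_x|+|v_y|)/m+m^{-2}\big),\tag{10}$$
$$\Delta Z_{xx}=2z_x^TBv_x+v_x^TBZ_eBv_x+O\big((|z_x|+\bar r|v_x|)/m+\bar r/m^2\big).\tag{11}$$
When an index belongs to $e$, we define these increments by their main terms and stop following that entry afterwards.

**Lemma 4.2.** *Suppose also that $\operatorname{tr}K^2\le2m$ and $\Lambda\le\sqrt m$. For a symmetric $Y$ on $W$, put $[Y]=\|Y\|_F+\sqrt\Lambda\,\|\operatorname{diag}Y\|_2$. If $e$ is a uniformly random pair, then*
$$\mathbb E\langle Y\rangle=\frac{2F_0\operatorname{tr}Y}{m(m-1)}+O\big([Y]m^{-3/2}\big),\qquad\mathbb E\langle Y\rangle^2=O\big([Y]^2m^{-2}\big).$$

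*Proof.* The second moment follows directly from (9). The main terms of $\langle Y\rangle$ are $2sY_{ab}+k_bY_{aa}+k_aY_{bb}$, and
$$\mathbb EY_{ab}=-\frac{\operatorname{tr}Y}{m(m-1)},\qquad\mathbb E\,k_bY_{aa}=\frac{F_0\operatorname{tr}Y-\sum_xk_xY_{xx}}{m(m-1)} .$$
We have $\mathbb E\omega^2=O(1/m)$. By Cauchy–Schwarz, the errors $\omega|Y_{ab}|$, $\omega|k_bY_{aa}|$ and $|Y_{aa}|/m$ all have mean $O([Y]m^{-3/2})$. ∎

### 4.2. A case where a random matching works

**Proposition 4.3.** *There is an absolute constant $\epsilon>0$ with the following property. Fix $C_0$ and $s$. Suppose that an even number $n$ of ports are open, and that*
$$\|K\|\le C_0,\quad\max_{x,y}|K_{xy}|\le\epsilon,\quad\Lambda\le n^{0.49},\quad F_0=0,\quad F_1\le-n^{0.68}.$$
*Then a uniform perfect matching $J$ satisfies $X\succ sJ$ with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* Below, $C$ denotes absolute constants, and "w.h.p." means with probability $1-o(1)$. Set
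$$\bar r=n^{0.00001},\quad\Theta=n^{0.334},\quad m_1=n^{0.676},\quad m_0=n^{0.002},\quad\eta=n^{-0.0004},$$
rounding $m_0$ and $m_1$ to even integers, and put $\Gamma=\sum_xZ_{xx}^2$. Add uniform edges until $m=m_0$, stopping as soon as one of the following conditions fails:

1. $|K_{xy}|\le2\epsilon$ for all $x,y$;
2. $\Lambda\le\sqrt m$;
3. $\max_xr_x\le\bar r$ and $\Gamma\le m\sqrt{\bar r}$;
4. $|F_0|\le\sqrt m$ and $F_1\le0$;
5. $\operatorname{tr}|K|^3\le\Theta^3$ if $m\ge m_1$, and $\operatorname{tr}K^2\le mn^{-0.003}$ if $m\le m_1$.

Before stopping, Lemmas 4.1 and 4.2 apply, $\sum_xr_x\le m$, and
$$\bar r^5\big(m^{-1/4}+(1+\|K\|)m^{-1/2}\big)\le\eta.\tag{12}$$
If $m_0$ is reached without failure, then $\|K\|<1$ and any completion works. So it suffices to show that each condition w.h.p. still holds when the process stops.

We use Freedman's inequality [12]. A martingale starting at 0, with increments at most $c$ and total conditional variance at most $v$, ever exceeds $y$ with probability at most $(\mathrm ev/(cy))^{y/c}$.

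*Condition 1.* Apply Lemma 4.2 to the symmetric part of $(Ke_x)(Ke_y)^T$. By (10) and (12), the mean and second moment of $\Delta K_{xy}$ are $O(\eta/m)$. The increments are $O(\epsilon^2)$. Thus an entry moves by $\epsilon$ with probability at most $2(C\eta\epsilon^{-3}\log n)^{1/(C\epsilon)}$. This is below $n^{-3}$ if $\epsilon$ is small, and a union bound applies.

*Condition 2.* Put $\nu_x=1+r_x+\epsilon\sqrt{\Lambda r_x}$. The same application gives $|\mathbb E\Delta k_x|\le C\nu_xm^{-3/2}$ and $\mathbb E(\Delta k_x)^2\le C\nu_x^2m^{-2}$. Also $\sum_x\nu_x^2\le Cm(\bar r+\epsilon^2\Lambda)$. The two terms removed from $\Lambda$ total at least $k_a^2+k_b^2-C\epsilon\|K_e\|^2$. Therefore
$$\mathbb E\Delta\Lambda\le-(2-C\epsilon)\Lambda/m+C\bar r/(\epsilon m).$$
So $\Lambda/\sqrt m$ starts at $o(1)$ and has total drift at most $C\bar r/(\epsilon\sqrt{m_0})=o(1)$. Markov's inequality gives the claim.

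*Condition 3.* Write $\Delta Z_{xx}=w_x+\xi_x$, where $w_x=K_{xa}^2Z_{bb}+K_{xb}^2Z_{aa}$. By (9), the difference $v_x^TBZ_eBv_x-w_x$ is bounded in modulus by
$$C(\bar r\omega+|Z_{ab}|)|v_x|^2+C\bar r\,(|k_bK_{xa}|+|k_aK_{xb}|)\,|v_x| .$$
Each row of $Z$ has norm at most $(1+\|K\|)\sqrt{\bar r}$. Cauchy–Schwarz and (12) show that the displayed bound has mean $O(\eta/m)$. Lemma 4.2, applied to the symmetric part of $(Ze_x)(Ke_x)^T$, handles $z_x^TBv_x$. Altogether,
$$|\mathbb E\xi_x|+\mathbb E\xi_x^2\le\frac{C\eta}m,\qquad\mathbb Ew_x=\frac{2r_xF_1}{m(m-1)}+O\Big(\frac{\bar r^2}{m^2}\Big),\qquad\mathbb Ew_x^2\le\frac{C\epsilon^2r_x\Gamma}{m^2}.$$
The two terms removed from $\Gamma$ total at least $(1-C\epsilon)(Z_{aa}^2+Z_{bb}^2)-C$. Using $Z_{xx}\ge-1$ and $-m\le F_1\le0$, we get
$$\mathbb E\Delta\Gamma\le-(2-C\epsilon)\Gamma/m+C .$$
Hence the stopped value of $\Gamma/m$ has expectation at most $n^{C\epsilon+o(1)}$, which is $o(\sqrt{\bar r})$ for small $\epsilon$.

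Each $Z_{xx}$ has total drift at most $o(1)$, increments $O(\epsilon\bar r)$, and total variance $O(\bar r^{3/2}\log n)$. For small $\epsilon$, Freedman's inequality bounds the probability that it rises by $\bar r/2$ by $n^{-3}$. This gives the bound on the $r_x$.

*Conditions 4 and 5 for $m\ge m_1$.* For $i=1,2$, the matrix $K^iZ$ has nuclear norm $O(\Theta^{i+2})$ and entries $O(\Theta^i\bar r)$. It follows that $[K^iZ]=O(\Theta^{i+2})$. Also $[Z]=O(\Theta^2+m^{3/4}\bar r)$.

For $Y=Z$ or $Y=KZ/\Theta$ we have $\|Y\|_F=O(\Theta^2)$, and (9) gives
$$\operatorname{tr}(BZ_eBY_e)=Z_{aa}Y_{bb}+Z_{bb}Y_{aa}+O\big(\bar r^2(\omega+k_a^2+k_b^2+Z_{ab}^2+Y_{ab}^2)\big).$$
The error has mean $O(\bar r^2\Theta^3m^{-3/2})$. Put $\alpha=-2F_1/(m(m-1))\in[0,3/m]$. Then (8) and Lemma 4.2 give
$$\Delta F_0=-\alpha F_0+\xi^{(0)},\qquad\Delta F_1=-\alpha F_1+\xi^{(1)},\qquad\Delta F_2=-3\alpha F_2+\xi^{(2)},$$
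with the following bounds, the first two columns holding up to absolute constants.

| | modulus of conditional mean | conditional variance | modulus of all partial sums, w.h.p. |
|---|---|---|---|
| $\xi^{(0)}$ | $\Theta^2m^{-3/2}+\bar rm^{-3/4}$ | $\Theta^4m^{-2}+\bar r^2m^{-1/2}$ | $n^{0.331}$ |
| $\xi^{(1)}$ | $\bar r^2\Theta^3m^{-3/2}$ | $\Theta^6m^{-2}+\bar r^4$ | $n^{0.665}$ |
| $\xi^{(2)}$ | $\bar r^2\Theta^4m^{-3/2}+\bar r^3$ | $\Theta^8m^{-2}+\Theta^2\bar r^6$ | $n^{1.001}$ |

The last column follows from the first two by Doob's inequality.

If $y_{i+1}=(1-\alpha_i)y_i+\xi_i$ with $\alpha_i\in[0,1]$, summation by parts bounds $|y_i|$ by $|y_0|$ plus twice the largest modulus of a partial sum of the $\xi_i$. Hence $|F_0|\le2n^{0.331}=o(\sqrt{m_1})$. Likewise, since $K\succ-1$,
$$\operatorname{tr}|K|^3\le F_2+F_0+2m=o(\Theta^3).$$

Let $h$ be $-F_1+n^{0.665}$ plus the current partial sum of $\xi^{(1)}$. Then $-F_1\le h\le-F_1+2n^{0.665}\le2m$ and $\Delta h\ge-2h^2/(m(m-1))$. Summing the increments of $1/h$ gives
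$$1/h\le n^{-0.68}+1/m+O(m^{-2}).$$
Thus $F_1<0$ throughout this range. At $m=m_1$ we obtain $\operatorname{tr}K^2=m-1+F_1\le2m_1n^{-0.004}$.

*Conditions 4 and 5 for $m\le m_1$.* Here $F_1\le-0.9m$ and $[Z]\le C\eta m$. Lemma 4.2 gives $\mathbb E\Delta(F_0^2)\le-3F_0^2/m+C\eta$. So $F_0^2/m$ starts at $o(1)$ and has total drift at most $o(1)$.

Put $T=\operatorname{tr}K^2$. From $\|K'\|_F^2\le\|\tilde K\|_F^2-\|\tilde Ke_a\|^2-\|\tilde Ke_b\|^2$ we get
$$\Delta T\le2\langle K^3\rangle+C\big(r_ar_b+B_{aa}^2r_a^2+B_{bb}^2r_b^2\big)-(1-C\epsilon)(r_a+r_b).$$
We have $[K^3]\le T^{3/2}+m^{1/4}\sqrt{\bar r}\,T$, so the first two terms have mean $o(T/m)$. Hence $\mathbb E\Delta T\le-(2-C\epsilon)T/m$. The stopped value of $T/m$ therefore has expectation at most $2n^{C\epsilon-0.004}=o(n^{-0.003})$. Markov's inequality, applied to $F_0^2/m$ and to $T/m$, completes the proof. ∎

### 4.3. Reducing to this case

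By Proposition 3.5(c), joining a pair in $\mathcal F$ raises $F_0$ on average, for both signs. We lower both traces by avoiding these pairs for a while. Avoiding nearby pairs is also the principle of the high-girth process [18].

**Proposition 4.4.** *Suppose that $X_+$ and $X_-$ satisfy* (a)–(c) *of Proposition 3.5 with $\epsilon_0=\epsilon/1000$. If $n$ is even and large in terms of $C_0$, there is a perfect matching $J$ with $X_s\succ sJ$ for both signs.*

*Proof.* Constants may now depend on $C_0$. Take $t=u$. Add $j=\lceil n^{0.99}\rceil$ edges, each uniform among the open pairs outside $\mathcal F$. The following estimates hold for each sign.

Let $I$ be the set of ports used. Any 201 given ports all lie in $I$ with probability $O(n^{-2.01})$. So w.h.p. each row of $K^\circ$ has at most 200 nonzero entries in the columns $I$. The $I\times I$ submatrix of the initial $K$, and each of its rows restricted to $I$, then have norm at most $202\epsilon_0$.

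The vectors $\Pi e_a$ with $a\in I$ span $U$, and their Gram matrix is the identity up to $o(1)$ in norm. Thus Lemma 4.1 applies to all the edges added so far. By (7), the current $K$ has bounded norm and entries of modulus at most $\epsilon/2$. The current $Z$, extended by zeros, differs from the initial one by a matrix of bounded norm and rank $O(j)$. Its sum over $\mathcal F$ has therefore changed by $O(n^{7/8}\sqrt j)=O(n^{1.37})$. Consequently,
$$(1-o(1))\,n^{1.374}\le s\sum_{(x,y)\in\mathcal F}Z_{xy}\le Cn^{1.375}.\tag{13}$$

Stop if the above sparsity of $I$ fails, or if $\Lambda>n^{0.02}$, $|F_0|>n^{0.37}$ or $|F_1|>n^{0.742}$. A uniform pair lies in $\mathcal F$ with probability $O(n^{-1/4})$, even conditionally on one of its ports. Write $\mathbb E^*$ for expectation under the restricted choice.

The term of $\Delta\Lambda$ that is linear in the main increments of (10) is $2\langle K\operatorname{Diag}(k)K\rangle$. The second moment bound of Lemma 4.2 gives $\mathbb E^*\Delta\Lambda\le C(1+\Lambda)/n$. So w.h.p. $\Lambda$ does not stop the process.

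By (8) and (9), $\Delta F_1$ is bounded, and it equals $2Z_{aa}Z_{bb}$ up to an error of mean modulus $O(n^{-0.49})$. Hence $|\mathbb E^*\Delta F_1|=O(n^{-1/4})$, and w.h.p. $|F_1|=O(n^{0.74})$ throughout.

Finally, $\Delta F_0=2sZ_{ab}+O(\omega|Z_{ab}|+|k_a|+|k_b|+1/n)$. By Lemma 4.2, its mean under the uniform choice is $O(n^{-0.88})$ and its second moment is $O(n^{-0.98})$. Subtracting the contribution of the pairs in $\mathcal F$ gives
$$\mathbb E^*\Delta F_0=-\frac{2+o(1)}{n^2}\;s\sum_{(x,y)\in\mathcal F}Z_{xy}+O(n^{-0.74}).$$
By (13) and Doob's inequality, w.h.p. the process is not stopped, and it ends with
$$-Cn^{0.365}\le F_0\le-n^{0.364}.$$
Fix an outcome for which all of this holds for both signs.

We now change the diagonal perturbation, separately for each sign. Write $t=\tanh y$, so that $dF_0/dy=F_1$ and $d^2F_0/dy^2=2F_2$. At $t=u$, the inequality $\operatorname{tr}\big[(K+u)(K-1/u)^2\big]\ge0$ gives $F_2\ge(1/u-u-o(1))n$. Since $\|K\|$ is bounded, we have $2F_2\ge cn$ on a fixed interval to the left of this point, for some $c>0$.

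It follows that $F_0$ vanishes after $y$ is decreased by some $h=O(n^{-0.258})$. At that point, Taylor's inequality gives
$$-F_1\ge n^{0.364}/h+cnh/2\ge\sqrt{2c}\,n^{0.682}.$$
The matrix $K$ has moved by $O(h)$ in norm. So its entries have modulus at most $\epsilon$, and $\Lambda=O(n^{0.484})$.

Proposition 4.3 now applies to each sign on the remaining $n-2j$ ports. A uniform matching of them therefore works for both signs with probability $1-o(1)$. ∎

## 5. Consequences

### 5.1. Proof of Theorem 2.2

Take the model of Proposition 3.1 and a large $L\ge g$. Every node of a decorated cell has the template distribution, so the node proportions are as required.

Across an edge of radius at least 0, the type records both labels. Across an edge of radius $-1$, the two labels are independent. Up to the small change made in Proposition 3.1, the pair of labels therefore has distribution $\kappa p_{ij}+(1-\kappa)p_ip_j$. This holds exactly for the edges inside cells. For the leaf edges it holds up to $o(1)$ in probability, by (3) and Chebyshev's inequality.

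Choose an outcome with these statistics that also satisfies Lemma 3.3 and Proposition 3.5. Complete it by Proposition 4.4. Lemma 3.4 gives $\lambda(G)<\rho$. The new edges form a fraction at most $q^{-L}$ of all edges, and every cycle through one of them has length at least $2L+2$. ∎

### 5.2. The best bound for prescribed sizes

**Corollary 5.1.** *Let $\mu$ be rational, and let $z_d(\mu)$ be the supremum of $\mathrm{OPT}/|E|$ over simple $d$-regular Ramanujan graphs for which the sizes $\mu_i|V|$ are integers. For every $R\ge1$,*
$$z_d(\mu)\le\beta_R(\mu)\le z_d(\mu)+\lceil8\sqrt d\,\rceil/R .$$
*In particular, $z_d(\mu)$ is computable to any precision. It does not change if the order and the girth are required to exceed given constants.*

*Proof.* Theorems 2.1 and 2.2 give $\kappa\beta_R\le z_d\le\beta_R$, with or without these requirements. Each $\beta_R$ can be computed by quantifier elimination over the reals. ∎

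### 5.3. Local limits

Call an automorphism-invariant random labelling of the tree by $[k]$ *Ramanujan* if its restriction to every ball is $\rho$-admissible. This includes all such labellings that come from Ramanujan graphings, and in particular all factors of i.i.d. [6].

**Corollary 5.2.** *An automorphism-invariant random labelling of the $d$-regular tree by $[k]$ is a local limit of labelled simple Ramanujan graphs if and only if it is Ramanujan.*

*Proof.* Necessity follows from Theorem 2.1, since (1) is a closed condition.

For sufficiency, fix $h$ and carry out the construction with $R$ and $L$ large. Call an edge *bad* if it joins two roots or has radius less than $h$. The fraction of bad edges can be made arbitrarily small, since $\kappa_h\to1$ as $R\to\infty$. Across any other edge, the two templates record isomorphic branches up to depth $h$. By induction on the depth, a node with no bad edge within distance $h$ has the labelled $h$-ball recorded in its template. ∎

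### 5.4. Certificates for random regular graphs

Let $f(G)$ be either the maximum cut fraction or the independence ratio. Let $\gamma_d^f$ be its supremum over simple $d$-regular Ramanujan graphs, and let $\sigma_d^f$ be the corresponding certification threshold.

**Corollary 5.3.** *For every $d\ge3$ and $\epsilon>0$ there is $\delta>0$ such that every simple $d$-regular graph with $\lambda(G)\le\rho+\delta$ satisfies $f(G)\le\gamma_d^f+\epsilon$. Hence $\sigma_d^f\le\gamma_d^f$. Moreover, $\gamma_d^f$ is computable to any precision.*

*Proof.* Use two labels. Let $\beta_R^f$ be the maximum, over $\rho$-admissible laws of depth $R$, of $2p_{12}$ in the case of cuts, and of $p_1$ subject to $p_{11}=0$ in the case of independent sets. Theorems 2.1 and 2.2 give
$$\beta_R^f-d(1-\kappa)\le\gamma_d^f\le\beta_R^f .$$
For independent sets, the lower bound is obtained by deleting one endpoint of each edge inside the first class.

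Suppose that $\limsup_i\lambda(G_i)\le\rho$. Every limit point of the depth-$R$ laws of optimal solutions in the $G_i$ is $\rho$-admissible. So $\limsup_if(G_i)\le\beta_R^f$ for every $R$, which proves the first claim.

By Friedman's theorem [13], a uniform $d$-regular graph satisfies $\lambda(G)\le\rho+\delta$ with probability tending to one. This inequality can be checked in polynomial time, so it is a certificate. ∎

The conjecture of Kunisky and Yu, in the form stated in [20], gives the reverse inequality. If it holds, then $\sigma_d^f=\gamma_d^f$ for both problems and every $d\ge3$.

## 6. Conclusion

For regular graphs with unit weights, interlacing after colour refinement captures, in the limit, everything that the Ramanujan property implies about the value of a partition. The graphs showing this meet the eigenvalue constraint exactly and on both sides of the spectrum.

The programs $\beta_R$ grow doubly exponentially with $R$, and we have neither a closed form for their limit nor an estimate of the smallest graphs approaching it. Weighted and irregular graphs are not covered. The hardness of certifying bounds below $\gamma_d^f$ remains conjectural.
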